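# Finite-sample dominance of cross-validated penalized regression over least squares

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when penalized regression tuned by $K$-fold cross-validation has expected out-of-sample error no larger than that of ordinary least squares (OLS) for every value of the coefficients. We consider all $\mathcal L_\gamma$ penalties, $\gamma>0$, in the Gaussian linear model. With continuously distributed covariates, such dominance never occurs. With balanced folds and an orthonormal design, it depends on $\gamma$ and $K$. Two folds never suffice, and three or four folds work only for ridge. From five folds on, a whole interval of penalties dominates OLS once there are enough regressors. The interval ends at $\gamma=2$, and its lower end is $5/3+\Theta(1/K)$. For the limiting criterion, Stein's unbiased risk estimate, the threshold is exactly $5/3$ and we give an explicit sufficient number of regressors.

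## 1 Introduction

Penalized regression is usually recommended because it predicts new data better than OLS. Xu, Hong and Fisher (2016) examine this recommendation through **generalization ability** (GA), treating all $\mathcal L_\gamma$ penalties together. They bound the distance between the tuned estimate $b_{pen}$ and $b_{OLS}$, discuss the choice of the number of folds $K$, and find in simulations that the lasso has the better GA.

A bound on the distance does not say which estimate is better. We therefore ask: *for which $\gamma$, which $K$ and which designs does $b_{pen}$ generalize at least as well as $b_{OLS}$, whatever the true coefficients?* Cross-validation is free to choose no penalty at all, so one might expect the answer to be "nearly always". In fact the conditions are restrictive, and they can be found almost exactly.

### 1.1 Earlier approaches to improving on least squares

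Consider $Y=X\beta+u$ with $X\in\mathbb R^{n\times p}$, and the bridge estimate of Frank and Friedman (1993),

$$
b_\lambda\in\operatorname*{argmin}_b\ \frac1n\|Y-Xb\|^2+\frac{2\lambda}{\gamma}\sum_{i=1}^p|b_i|^\gamma ,\qquad \lambda\in[0,\infty],\quad b_\infty=0. \tag{1}
$$

The lasso is $\gamma=1$ and ridge is $\gamma=2$. We study the usual tuning procedure.

| | **Algorithm 1: Penalized regression under cross-validation** |
|---|---|
| 1. | Split the sample into $K$ folds $(Y_k,X_k)$ of size $n_s=n/K$. |
| 2. | For each $\lambda$, solve (1) on the $n_t=n-n_s$ points outside fold $k$, with $n_t$ in place of $n$. Call the result $b^k_\lambda$. |
| 3. | Let $\hat\lambda$ minimize $n^{-1}\sum_k\lVert Y_k-X_kb_\lambda^k\rVert^2$ over $[0,\infty]$. |
| 4. | Return the full-sample estimate $b_{pen}=b_{\hat\lambda}$. |

For $\gamma<1$, step 3 also minimizes over ties in step 2. Any measurable rule may resolve the remaining ties.

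The classical estimators that dominate OLS use shrinkage factors designed for that purpose (James and Stein, 1961; Baranchik, 1970; Casella, 1980). So do the $\ell_p$-norm-based estimators of Zhou and Hwang (2005) and Maruyama (2014).

Stone (1974) and Li (1985) connect cross-validation with Stein estimation. The closest result to ours is that of Tibshirani and Rosset (2019): *linear* shrinkage tuned by Stein's unbiased risk estimate (SURE) dominates OLS for $p\ge5$.

For nonlinear penalties, Abadie and Kasy (2019) prove that SURE and cross-validation attain the oracle risk asymptotically, and Chetverikov, Liao and Chernozhukov (2021) give rates for the cross-validated lasso. Dæhlen, Hjort and Hobæk Haff (2026) study the effect of tuning on limiting distributions. Such results do not decide dominance, because at large signals the difference from OLS is smaller than their remainders.

### 1.2 Main results and contribution

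Our **first contribution** is an impossibility theorem. Dominance forces an exact algebraic balance among the folds, which fails almost surely for continuous covariates. This holds for every $\gamma$, $K$ and $p$, including ridge tuned by leave-one-out cross-validation.

Our **second contribution** is a set of necessary conditions for balanced folds. A penalty other than ridge can dominate only if the regressors are orthogonal, $K\ge5$, and $\gamma_K\le\gamma<2$ for an explicit $\gamma_K\downarrow5/3$.

Our **third contribution** is the converse. SURE tuning dominates OLS for every $\gamma\in(5/3,2]$ once $p$ exceeds an explicit bound. For finite $K\ge5$, a one-dimensional integral decides the question apart from a borderline case, and dominance holds on an interval that matches the necessary one up to $O(1/K)$. To our knowledge, these are the first dominance results for a nonlinear bridge estimator tuned by cross-validation or SURE.

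Section 2 gives the negative results and Section 3 the positive ones. Section 4 tabulates the thresholds, and Section 5 concludes. All proofs are in the Appendix.

## 2 Generalization ability and the limits of dominance

### 2.1 Excess generalization error

**Definition 1 (Excess error and dominance).**

1. Let $\Sigma=\mathbb E\,xx^T$ for a random design and $\Sigma=X^TX/n$ for a fixed design. The population error of $b$ is $\sigma^2+\|b-\beta\|_\Sigma^2$, where $\|x\|_\Sigma^2=x^T\Sigma x$.
2. The **excess generalization error** is
$$\Delta(\beta)=\mathbb E\|b_{pen}-\beta\|_\Sigma^2-\mathbb E\|b_{OLS}-\beta\|_\Sigma^2. \tag{2}$$
3. $b_{pen}$ **dominates** OLS if $\Delta(\beta)\le0$ for all $\beta\in\mathbb R^p$.

**Assumptions**

- **A1.** $u\sim N(0,\sigma^2I_n)$, with $\sigma>0$, is independent of $X$.
- **A2.** The folds are fixed or drawn independently of the data, and each training design has rank $p$.
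- **A3.** $\Sigma$ is finite and positive definite, and OLS has finite expected population error.

These hold throughout. We use the abbreviations

$$
a=\gamma-1,\quad \delta=2-\gamma,\quad g(t)=\operatorname{sgn}(t)|t|^{a},\quad
v=\frac1{K-1},\quad \kappa=\frac K{K-1},\quad \rho=\kappa(1+2v)=\frac{K(K+1)}{(K-1)^2}.
$$

The function $g$ acts on vectors coordinatewise.

### 2.2 Unbalanced folds

Let $\Pi_{kl}=X_k(X^TX)^{-1}X_l^T$ be the blocks of the hat matrix $\Pi$.

**Theorem 1 (Dominance requires balance).** *Let $\gamma>0$ and $2\le K\le n$.*

1. *(Fixed design) If $b_{pen}$ dominates OLS, then*
$$\Pi_{kk}\Pi_{kl}=\Pi_{kl}\Pi_{ll}\quad\text{for all }k,l. \tag{3}$$
*When every fold has rank $p$, (3) says that all the matrices $X_k^TX_k$ are equal.*
2. *(Random design) If the rows of $X$ are i.i.d. with a Lebesgue density, then $\Delta(\beta)>0$ for some $\beta$.*

The reason is that, without balance, the slope of the cross-validation curve at $\lambda=0$ contains a term linear in the residuals. This term triggers shrinkage even when the signal is so large that shrinkage cannot help.

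### 2.3 Balanced folds

Theorem 1 leads to the following conditions. They are met, for example, by an orthogonal experiment replicated $K$ times.

**Further assumptions**

- **A4.** The design is fixed and $X_k^TX_k/n_s=\Sigma$ for all $k$.
- **A5.** In addition, $\Sigma=I$.

Algorithm 1 is scale equivariant, so under A4 we set $\sigma^2/n=1$. Put $\Omega=\Sigma^{-1}$ and write

$$y=b_{OLS}=\beta+z,\qquad t_k=b_0^k=y+\epsilon_k .$$

Then $z\sim N(0,\Omega)$. The $\epsilon_k$ are centered Gaussian, independent of $z$, and sum to zero, with $\operatorname{Cov}(\epsilon_k,\epsilon_l)=\kappa v(1_{k=l}-1/K)\Omega$. Let $S_i=\sum_k\epsilon_{ik}^2$ and $S=\sum_iS_i$.

Write $t-r_\lambda(t)$ for the penalized estimate when the OLS estimate is $t$. The OLS estimate on fold $k$ alone is $t_k-K\epsilon_k$. Hence the cross-validation error, minus its value at $\lambda=0$, is

$$
\mathrm{CV}(\lambda)=\frac1K\sum_k\|r_\lambda(t_k)\|_\Sigma^2-2\sum_k\epsilon_k^T\Sigma\, r_\lambda(t_k). \tag{4}
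$$

Under A5, $r_\lambda$ acts coordinatewise. For $\gamma>1$, the limit of (4) as $K\to\infty$ is SURE minus $p$:

$$
\mathrm{CV}(\lambda)=\|r_\lambda(y)\|^2-2\sum_ir_\lambda'(y_i). \tag{5}
$$

We call tuning by (5) the case $K=\infty$. It assumes A5, $\gamma>1$ and known $\sigma$, and has $v=0$ and $\kappa=\rho=S_i=1$.

**Theorem 2 (Necessary conditions on $\gamma$ and $K$).** *Under A4, let $2\le K\le\infty$ and suppose that $b_{pen}$ dominates OLS. Then $p\ge2$ and $K\ge3$. If moreover $\gamma\ne2$, then $\Sigma$ is diagonal, $K\ge5$, and*

$$\gamma_K\le\gamma<2,\qquad\text{where }\ \gamma_K=1+\frac{2}{4-\rho}.$$

Three comments explain the result.

- (*The hardest signal*) For $1<\gamma<2$, let one coefficient $w$ be large and the others much larger. The smaller coefficient determines $\hat\lambda$, while the others bear the bias. The cost and the benefit are proportional to $\rho\,g'(w)^2$ and $2(gg')'(w)$. They are equal at $\gamma_K$.
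- (*Why five folds*) The constant $\rho$ is the product of a bias factor $\kappa$, due to the smaller training sets, and a variance factor $1+2v$. Both decrease in $K$, and $\rho<2$ exactly when $K\ge5$.
- (*Orthonormality*) With balanced folds, standardized regressors and $\gamma\ne2$, A5 is necessary for dominance.

## 3 Dominance of penalized regression under balanced folds

We assume A5 in this section and put $c=\delta/a=(2-\gamma)/(\gamma-1)$. For $1<\gamma\le2$, the condition $\gamma>5/3$ means $c<1/2$, and $\gamma\ge\gamma_K$ means $c\le1-\rho/2$.

### 3.1 Preliminary lemmas and propositions

Write $s=r_\lambda'(t)$. A prime on $r$ or $s$ denotes $\partial_t$, and a dot denotes $\lambda\partial_\lambda$. Below, $Z$ is a standard normal variable.

**Lemma 1 (Shape of the shrinkage).** *Let $5/3<\gamma\le2$, $0<\lambda<\infty$ and $t\ne0$. Then $0<s<1$ and*

$$
\dot r=r(1-s),\qquad \dot s=\varphi(s):=s(1-s)(1+cs),\qquad rs'=-cs^2(1-s). \tag{6}
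$$

*Moreover, $s$ is nonincreasing in $|t|$, $|t|^\delta s$ is nondecreasing in $|t|$, and $r^2$ is convex on $\mathbb R$.*

Cross-validation tunes at noise variance $\kappa$, whereas the final fit has variance $1$. The next lemma controls this mismatch.

**Lemma 2 (Change of noise level).** *Let $f>0$ be even and nonincreasing in $|t|$, with $|t|^{1/3}f(t)$ nondecreasing in $|t|$. For all $\theta\in\mathbb R$ and $\kappa\ge1$,*

$$\mathbb Ef(\theta+\sqrt\kappa Z)\le\kappa^{3/2}\,\mathbb Ef(\theta+Z).$$

For the two propositions, fix $5\le K<\infty$ and $\gamma_K\le\gamma<2$. Put

$$m_i=1+|\beta_i|,\qquad A=\sum_i m_i^{-\delta},\qquad B=\sum_i m_i^{2a},\qquad B_1=\sum_i m_i^{2a-\delta}.$$

Also define

$$
h_i=\sum_k\epsilon_{ik}\,g(y_i+\epsilon_{ik}),\qquad D(\beta_i)=\mathbb Eh_i^2-2\,\mathbb E[z_i\,g(y_i)\,h_i]. \tag{7}
$$

The function $D:\mathbb R\to\mathbb R$ depends only on $K$ and $\gamma$.

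**Proposition 1 (Moderate signals).** *Along any sequence $(p,\beta)$ with $p\to\infty$ and $B/p$ bounded, $\limsup\Delta(\beta)/p<0$.*

**Proposition 2 (Large signals).** *Along any sequence $(p,\beta)$ with $B/p\to\infty$, whether or not $p$ is bounded,*

$$
B\,\Delta(\beta)=\sum_iD(\beta_i)+\sum_{i\ne j}\mathbb Eh_i\,\big(\mathbb Eh_j-2\mathbb Eg'(y_j)\big)+O\!\left(\frac{AB_1}{B}\right)+o(A^2). \tag{8}
$$

The natural scale $A^2/B$ of $\Delta$ can be arbitrarily small. Expansion (8) is accurate relative to that scale, so it determines the sign uniformly in $\beta$.

### 3.2 Main results

#### 3.2.1 Case: $K=\infty$

**Theorem 3 (Dominance under SURE).** *Let $5/3<\gamma\le2$. The criterion (5) almost surely has a unique minimizer in $[0,\infty]$, and $b_{pen}$ dominates OLS whenever*

$$
p\ \ge\ \frac{2(2+c)}{(1-c)(1-2c)^2}=\frac{2\gamma(\gamma-1)^2}{(2\gamma-3)(3\gamma-5)^2}. \tag{9}
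$$

Condition (9) reads $p\ge4$ for $\gamma=2$, $p\ge8$ for $\gamma=1.9$, and $p\ge24$ for $\gamma=1.8$. At $\gamma=2$ the proof reduces to the calculation of Tibshirani and Rosset (2019). By Theorem 2, no $p$ suffices when $1<\gamma<5/3$ or $\gamma>2$.

#### 3.2.2 Case: $K<\infty$

**Theorem 4 (Dominance under $K$-fold cross-validation).**

1. *(Ridge) For $\gamma=2$, $b_{pen}$ dominates OLS if and only if $(2-\kappa)p\ge4+2\kappa v$.*
2. *(Other penalties) Let $K\ge5$, $\gamma_K\le\gamma<2$ and $D^*=\sup_\theta(1+|\theta|)^{2\delta}D(\theta)$. If $D^*<0$, there is a $p_0(K,\gamma)$ such that $\Delta(\beta)<0$ for all $p\ge p_0$ and all $\beta\in\mathbb R^p$. If $D^*>0$, dominance fails for every $p$.*
3. *(An interval) There is an absolute constant $C_0$ such that, in part 2, $D^*<0$ whenever*
$$\Big(1+\frac{C_0}K\Big)\,c<1-\frac\rho2 . \tag{10}$$

Condition (10) differs from the necessary condition $c\le1-\rho/2$ by the factor $1+C_0/K$. Theorems 2–4 therefore give the following classification.

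**Corollary 1.** *Under A5, let $\mathcal G_K$ be the set of $\gamma$ for which $b_{pen}$ dominates OLS for all sufficiently large $p$. Then*

$$\mathcal G_2=\emptyset,\qquad \mathcal G_3=\mathcal G_4=\{2\},\qquad (5/3,2]\subseteq\mathcal G_\infty\subseteq[5/3,2].$$

*For $5\le K<\infty$ there is a $\gamma_K'<2$ with $(\gamma_K',2]\subseteq\mathcal G_K\subseteq[\gamma_K,2]$. Both $\gamma_K$ and $\gamma_K'$ equal $5/3+\Theta(1/K)$.*

## 4 Numerical summary

Table 1 evaluates the formulas above. It involves no simulation.

**Table 1: Thresholds under A5**

| $K$ | 2 | 3 | 4 | 5 | 10 | 20 | $\infty$ |
|---|---|---|---|---|---|---|---|
| $\rho$ | 6 | 3 | 2.222 | 1.875 | 1.358 | 1.163 | 1 |
| Smallest $p$ at which ridge dominates | none | 11 | 8 | 7 | 5 | 5 | 4 |
| Smallest $\gamma$ not excluded by Theorem 2 | none | 2 | 2 | 1.941 | 1.757 | 1.705 | 5/3 |

## 5 Conclusion

Having OLS among the candidates does not ensure that cross-validation does as well as OLS. A uniform guarantee needs balanced folds, enough of them, and a penalty between $\mathcal L_{5/3}$ and $\mathcal L_2$. Within those limits, the Stein effect survives both a nonlinear penalty and data-driven tuning.

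The results concern the sign of $\Delta$. A procedure that fails to dominate may lose very little at its worst signals and gain a great deal at others, as the lasso does under sparsity.

Several points remain open. We do not settle the endpoint $\gamma=5/3$ or the borderline $D^*=0$, and we do not compute $C_0$ or $p_0$ for finite $K$. For ridge outside A5, we give only necessary conditions.

## Appendix

Throughout, $\hat r=b_{OLS}-b_{pen}$, and $\phi$ is the standard normal density. We use Stein's (1981) lemma: $\mathbb E[Zf(Z)]=\mathbb Ef'(Z)$ if $f$ is locally absolutely continuous and $\mathbb E|f'(Z)|<\infty$.

The negative results use diffuse priors, in the manner of Blyth (1951) and Brown (1971). For a prior $\pi$ on $\beta$, let $\zeta=\mathbb E[b_{OLS}-\beta\mid\text{data}]$. Decomposing both errors about the posterior mean gives

$$
\int\Delta\,d\pi=\mathbb E\|\hat r-\zeta\|_\Sigma^2-\mathbb E\|\zeta\|_\Sigma^2. \tag{11}
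$$

Dominance therefore implies $\mathbb E\|\hat r\|_\Sigma^2\le4\,\mathbb E\|\zeta\|_\Sigma^2$. For $\pi=N(0,M^2I)$, given $X$, the vector $\zeta$ is centered with covariance $V^2(V+M^2I)^{-1}$, where $V=\sigma^2(X^TX)^{-1}$.

We also use $|t|^\gamma-|t-x|^\gamma\le\max(1,\gamma)|t|^a|x|$, valid for $t\ne0$ and all $\gamma>0$. Comparing the objective (1) at $b_\lambda$ and $b_0$ then gives, for a given full-rank design,

$$
\|b_0-b_\lambda\|\lesssim\lambda\|g(b_0)\|. \tag{12}
$$

### Proof of Theorem 1

Assume dominance, and take $\beta=Mw$ with $w\sim N(0,I)$. By A3 and dominated convergence, $\mathbb E\|\zeta\|_\Sigma^2\to0$ as $M\to\infty$. Hence $\hat r\to0$ almost surely along a subsequence.

Write $\lambda=\ell M^{-a}$. The first-order condition $n^{-1}X^TX\hat r=\hat\ell\,g(b_{pen}/M)$ then gives $\hat\ell\to0$.

Let $\Sigma_k$ be the Gram matrix of the $k$th training set divided by $n_t$, and let $e_k=Y_k-X_kb_0^k$, which does not depend on $\beta$. By (12) and the first-order condition, $b_0^k-b_\lambda^k\to\ell\,\Sigma_k^{-1}g(w)$ uniformly for bounded $\ell$. So $n$ times the cross-validation error converges locally uniformly to

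$$\sum_k\|e_k+\ell X_k\Sigma_k^{-1}g(w)\|^2 .$$

Since $\hat\ell\to0$, this limit is minimized over $\ell\ge0$ at zero. Thus $g(w)^T\xi\ge0$ almost surely, where $\xi=\sum_k\Sigma_k^{-1}X_k^Te_k$. The vector $g(w)$ has full support and is independent of $\xi$, so $\xi=0$ almost surely.

The Woodbury identity gives

$$e_k=(I-\Pi_{kk})^{-1}[(I-\Pi)u]_k,\qquad \Sigma_k^{-1}X_k^T=n_t(X^TX)^{-1}X_k^T(I-\Pi_{kk})^{-1}.$$

Hence $\xi=n_t(X^TX)^{-1}X^T\Lambda(I-\Pi)u$, where $\Lambda=\operatorname{diag}\big((I-\Pi_{kk})^{-2}\big)$. It follows that $\Pi\Lambda(I-\Pi)=0$, so the symmetric matrix $\Lambda$ commutes with $\Pi$. So does $I-\Lambda^{-1/2}=\operatorname{diag}(\Pi_{kk})$, which is (3). If $X_k$ and $X_l$ have rank $p$, cancelling the outer factors in (3) gives $X_k^TX_k=X_l^TX_l$.

For part 2, the same argument shows that (3) holds almost surely. Since (3) is a rational identity in $X$, it holds only on a Lebesgue-null set if it fails somewhere. Choose $X$ with $X_1\Sigma_1^{-1}X_2^T\ne0$, replace $X_1$ by $\eta X_1$, and let $\eta\to0$. Then $\Pi_{11}\Pi_{12}=O(\eta^3)$, while

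$$n_t^2\,\Pi_{12}\Pi_{22}/\eta\to(X_1\Sigma_1^{-1}X_2^T)(X_2\Sigma_1^{-1}X_2^T).$$

This limit is nonzero: the rows of the first factor lie in the range of $X_2$, on which the second factor is invertible. ∎

### Proof of Theorem 2

**Step 1: a differential inequality for $\gamma>1$.** Take $\beta=Mw$. Here $w$ has a smooth density $\pi_0$ with finite Fisher information and compact support avoiding the coordinate hyperplanes. Write $\lambda=\ell M^{-a}$, $g=g(w)$, $g_i'=g'(w_i)$ and $g_i''=g''(w_i)$.

Fix $(w,z,\epsilon)$ and let $M\to\infty$. Since $\mathrm{CV}(\hat\lambda)\le0$, the vectors $r_{\hat\lambda}(t_k)$ are bounded. The first-order condition

$$\Sigma r_\lambda(t)=\ell\,g\big((t-r_\lambda(t))/M\big)$$

then bounds $\hat\ell$. Together with (12) and the mean value theorem, it also gives, uniformly for bounded $\ell$,

$$\Sigma r_\lambda(y)=\ell\,(g+o(1)),\qquad \Sigma\big(r_\lambda(t_k)-r_\lambda(y)\big)=\frac\ell M\big(\operatorname{diag}(g_i')\,\epsilon_k+o(1)\big).$$

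As $\sum_k\epsilon_k=0$,

$$\mathrm{CV}(\lambda)=\ell^2\big(g^T\Omega g+o(1)\big)-\frac{2\ell}M\Big(\sum_iS_ig_i'+o(1)\Big).$$

The same holds for $K=\infty$, where $\|\hat r\|^2\le2p$ and $r_\lambda'(y_i)=\ell(g_i'+o(1))/M$. Therefore

$$M\hat r\to R:=\frac{\sum_iS_ig_i'}{g^T\Omega g}\,\Omega g .$$

Integration by parts gives $M\zeta=\mathbb E[J(w)\mid y]$, where $J=-\Omega\nabla\log\pi_0$. Since $y/M\to w$, approximating $J$ by bounded continuous functions shows that $M\zeta\to J(w)$ in $L^2$. By (11) and Fatou's lemma,

$$0\ge\mathbb E\|R\|_\Sigma^2-2\,\mathbb E[R^T\Sigma J]=\int\big(\mathbb E_\epsilon\|R\|_\Sigma^2-2\operatorname{div}\mathbb E_\epsilon R\big)\,\pi_0\,dw .$$

As $\pi_0$ is arbitrary, the integrand in parentheses is nonpositive at every $w$ with nonzero coordinates.

Now $\mathbb ES_i=\kappa\Omega_{ii}$ and $\operatorname{Cov}(S_i,S_j)=2\kappa^2v\,\Omega_{ij}^2$. With $T=\sum_i\Omega_{ii}g_i'$, the inequality becomes

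$$
(2-\kappa)T^2-2\kappa v\sum_{i,j}\Omega_{ij}^2g_i'g_j'+2\sum_i\Omega_{ii}g_i''(\Omega g)_i-4T\,\frac{\sum_ig_i'(\Omega g)_i^2}{g^T\Omega g}\ \ge\ 0. \tag{13}
$$

**Step 2: consequences of (13).**

*Case $p=1$.* At $w=1$ the left side equals $-\Omega_{11}^2\,a(\rho a+2)<0$. So $p\ge2$.

*Case $\gamma>2$.* Take $w_1=1$ and $w_j=\pm\eta$ for $j\ge2$, with signs such that $w_j\Omega_{1j}\le0$. Then $g_j''(\Omega g)_j\le O(\eta^{2a-2})$. As $\eta\to0$, the upper limit of the left side is at most the negative value found for $p=1$.

*Case $\gamma=2$.* The third term vanishes, so $\kappa<2$, that is, $K\ge3$. For $\Omega=I$, (13) is $(2-\kappa)p\ge4+2\kappa v$.

*Case $1<\gamma<2$.* Let $w_1\to0$ with the other coordinates fixed. The left side is

$$-2a\delta\,\Omega_{11}\operatorname{sgn}(w_1)|w_1|^{-1-\delta}\sum_{j\ne1}\Omega_{1j}g_j+O(|w_1|^{-2\delta}).$$

Both signs of $w_1$ are allowed and $\delta<1$, so $\Omega_{1j}=0$ for $j\ne1$. The same holds for every row, so $\Omega$ is diagonal. The left side is then

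$$\Omega_{11}^2\,a\,|w_1|^{-2\delta}\big[(2-\rho)a-2\delta+o(1)\big].$$

Hence $(2-\rho)a\ge2\delta>0$, which means $K\ge5$ and $\gamma\ge\gamma_K$.

**Step 3: $\gamma\le1$.** Under the prior $N(0,M^2I)$, dominance gives $\mathbb E\|\hat r\|^2=O(M^{-2})$. For a large constant $L$, consider the event

$$y_1\in[1,2],\qquad |y_j|\ge M\ \ (j\ge2),\qquad |\epsilon_{1k}|\ge3\ \text{ and }\ \|\epsilon_k\|\le L\ \ \text{for all }k.$$

It has probability $\gtrsim1/M$. On it, for large $M$, every coordinate of every $t_k$ has modulus at least 1. The functions $g$ and $g'$ are bounded on $|t|\ge1/2$. So (12) and the first-order condition give $\Sigma r_\lambda(t_k)=\lambda g(t_k)+O(\lambda^2)$ uniformly for small $\lambda$. With $h_i$ as in (7),

$$\mathrm{CV}(\lambda)=-2\lambda\sum_ih_i+O(\lambda^2).$$

Here $h_1\asymp1$, because $t_{1k}$ has the sign of $\epsilon_{1k}$. Also $h_j\to0$ uniformly for $j\ge2$. Thus $\hat\lambda$ is bounded away from zero.

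Now either $|\hat r_1|\ge1/2$, or $b_{pen,1}\in[1/2,5/2]$ and $(\Sigma\hat r)_1=\hat\lambda g(b_{pen,1})\gtrsim1$. In both cases $\|\hat r\|\gtrsim1$. So $\mathbb E\|\hat r\|^2\gtrsim1/M$, a contradiction. ∎

### Proof of Lemma 1

By symmetry let $t>0$. With $b=t-r>0$, the first-order condition is $r=\lambda b^a$. Differentiating in $t$ gives

$$\frac s{1-s}=\frac{ar}b=a\lambda b^{-\delta}.$$

Differentiating $r=\lambda b^a$ in $\log\lambda$ gives $\dot r=r(1-s)$. Logarithmic differentiation of the display gives

$$\frac{\dot s}{s(1-s)}=1+\frac{\delta\dot r}b=1+cs,\qquad \frac{s'}{s(1-s)}=-\frac{\delta(1-s)}b=-\frac{cs}r .$$

This proves (6) and $s'\le0$.

By homogeneity, $s$ depends only on $\lambda t^{-\delta}$. So $ts'=-\delta\varphi(s)\ge-\delta s$, and $t^\delta s$ is nondecreasing. Finally, $(r^2)'=2rs$ is continuous at zero, and $(r^2)''=2s^2(1-c(1-s))\ge0$ elsewhere. ∎

### Proof of Lemma 2

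The derivative of $\mathbb Ef(\theta+\omega Z)$ in $\log\omega$ is $\mathbb E[(Z^2-1)f(\theta+\omega Z)]$. The hypotheses on $f$ are invariant under dilation. It therefore suffices to prove $\mathbb E[Z^2f(T)]\le4\,\mathbb Ef(T)$ for $T=\theta+Z$.

Let $T'$ be an independent copy of $T$, and let $\mu=(1+\theta^2)^{1/2}$. The hypotheses give $f(T)\le f(T')(1+|T'/T|^{1/3})$. The variables $f(T')$ and $|T'|^{1/3}$ are nonpositively correlated, and $\mathbb E|T'|^{1/3}\le\mu^{1/3}$. Hence

$$\mathbb E[Z^2f(T)]\le\mathbb Ef(T)\,\Big(1+\mathbb E\big[Z^2(\mu/|T|)^{1/3}\big]\Big).$$

The probability density $z^2\phi(z)$ is at most $\min\{0.3,\ 1/(2|z|)\}$. Under it, for $x\le1/8$, the event $|\theta+z|\le x\mu$ has probability at most $8x$. For $\mu\le13$ this follows from the first bound. For $\mu>13$ it follows from the second, since $|z|\ge\mu/2$ on the event. The last expectation is therefore at most $\int_0^{1/8}8x^{-1/3}dx=3$. ∎

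### Two facts used in Propositions 1 and 2

For $K\ge5$ we have $\kappa\le5/4$, so $\kappa^{3/2}\le2\kappa-1$. With $\gamma_K\le\gamma<2$, this gives

$$
\kappa^{5/2}\le\rho<\frac4{4-\rho}\le2a<2,\qquad \delta<\frac13 . \tag{14}
$$

Next, $r_\lambda$ is 1-Lipschitz and $\sum_k\epsilon_k=0$, so $\sum_k\epsilon_k^Tr_\lambda(t_k)\le S$. Convexity of $r^2$ and $\mathrm{CV}(\hat\lambda)\le0$ then give

$$
\|\hat r\|^2\le\frac1K\sum_k\|r_{\hat\lambda}(t_k)\|^2\le2S. \tag{15}
$$

Let $\mathcal E(\lambda)=\|r_\lambda(y)\|^2-2z^Tr_\lambda(y)$ and $W=\|z\|^2+S$. Then $\Delta=\mathbb E\,\mathcal E(\hat\lambda)$, and (15) gives $|\mathcal E(\hat\lambda)|\le4W$.

### Proof of Proposition 1

For $\tau\in\{1,\kappa\}$, define

$$Q_\tau(\lambda)=\frac1p\sum_i\mathbb E\,r_\lambda(\beta_i+\sqrt\tau Z)^2,\qquad P_\tau(\lambda)=\frac1p\sum_i\mathbb E\,r'_\lambda(\beta_i+\sqrt\tau Z).$$

These functions are continuous and nondecreasing on $[0,\infty]$ and vanish at zero. Write $Q=Q_\kappa$ and $P=P_\kappa$. Stein's lemma and Lemmas 1 and 2 give

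$$
\frac{\mathbb E\,\mathrm{CV}(\lambda)}p=Q-2\kappa P,\qquad \frac{\mathbb E\,\mathcal E(\lambda)}p=Q_1-2P_1\le Q-2\kappa^{-3/2}P. \tag{16}
$$

**Uniform convergence.** Let $\mathcal I=\{\lambda:Q(\lambda)\le3\}$. For $\lambda\in\mathcal I$, consider the norms of $r_\lambda(y)$, $r_\lambda(y)-z$, $r_\lambda(t_k)$ and $r_\lambda(t_k)-K\epsilon_k$. Each has second moment $O(p)$, and variance $O(1)$ by the Gaussian Poincaré inequality. So each squared norm, divided by $p$, is within $o_P(1)$ of its mean.

For $\lambda\le\lambda'\le\lambda''$, coordinatewise monotonicity gives

$$\|r_{\lambda'}-r_\lambda\|^2\le\|r_{\lambda''}\|^2-\|r_\lambda\|^2.$$

Take a grid of $O(1/\eta)$ points of $\mathcal I$ between which $Q_1+Q$ increases by at most $\eta$, and let $\eta\to0$ after $p\to\infty$. This shows that $\mathrm{CV}/p$ and $\mathcal E/p$ are within $o_P(1)$ of their means uniformly on $\mathcal I$.

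Since $2S/p\to2\kappa<3$, (15) shows that $\hat\lambda\in\mathcal I$ with probability tending to one. Thus $\hat\lambda$ minimizes $Q-2\kappa P$ over $\mathcal I$ up to $o_P(1)$.

**The shrinkage does not vanish.** Since $|r_\lambda(t)|\le\lambda|t|^a$ and $B/p$ is bounded, $Q\lesssim\lambda^2$. At least half of the $\beta_i$ lie in a fixed bounded interval, so $P\gtrsim\lambda$ for $\lambda\le1$. The minimum of $Q-2\kappa P$ is therefore below a negative constant. Hence $P(\hat\lambda)\ge\eta_0-o_P(1)$ for some $\eta_0>0$.

**The shrinkage is not excessive.** Let $\langle\cdot\rangle$ denote the average that defines $Q$ and $P$. Both $r^2/s$ and $1-s$ increase with $|t|$, and $1+cs\le1/a$. By (6),

$$\frac{\dot Q}Q=2\frac{\langle r^2(1-s)\rangle}{\langle r^2\rangle}\ge2\frac{\langle s(1-s)\rangle}{\langle s\rangle}\ge2a\frac{\dot P}P .$$

So $Q/P^{2a}$ is nondecreasing. Given $x\in(0,1)$, choose $\lambda'\le\hat\lambda$ with $P(\lambda')=xP(\hat\lambda)$. Then $Q(\lambda')\le x^{2a}Q(\hat\lambda)$, and near-minimality gives

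$$Q(\hat\lambda)\le2\kappa\,\frac{1-x}{1-x^{2a}}\,P(\hat\lambda)+o_P(1).$$

As $x\to1$, the coefficient tends to $\kappa/a$, which is less than $2\kappa^{-3/2}$ by (14). Fix $x$ close to 1. Then (16) gives $\mathcal E(\hat\lambda)/p\le-\eta_1+o_P(1)$ for some $\eta_1>0$. Since $W/p$ is bounded in $L^2$, we may take expectations. ∎

### Proof of Proposition 2

Constants depend only on $K$ and $\gamma$.

**Step 1: scalar bounds.** Write $r_\lambda(t)=t\,\omega(x)$ with $x=\lambda|t|^{-\delta}$. Then

$$x=\omega(1-\omega)^{-a},\qquad \omega'=\frac{(1-\omega)^{1+a}}{1-\delta\omega}.$$

Hence $\omega$ is smooth on $[0,\infty)$, $0\le\omega'\le\omega'(0)=1$, and $|\omega''|\lesssim(1-\omega)^{1+2a}$. In particular, $\omega''$ and $x\omega''$ are bounded.

Put $q=\partial_\lambda r_\lambda=g(t)\omega'(x)$, so that $q'=\partial_tq=|t|^{-\delta}(a\omega'-\delta x\omega'')$. Using $\min(1,x)\le\sqrt x$, we obtain for $\lambda\le1$

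$$
\begin{gathered}
|q|\le|t|^a,\qquad |\partial_\lambda q|\lesssim|t|^{2a-1}\le1+|t|^a,\qquad |q'|\lesssim|t|^{-\delta},\\
|q'-g'|\lesssim\lambda^{1/2}|t|^{-3\delta/2},\qquad |q''-g''|\lesssim\lambda|t|^{-1-\delta}\quad(\text{the last for }|t|\ge1).
\end{gathered} \tag{17}
$$

Integrating in $\lambda$ gives corresponding bounds on $q-g$, $r_\lambda-\lambda g$, $r_\lambda'$ and $r_\lambda'-\lambda g'$.

**Step 2: the minimizer.** Let $W_0=\sqrt{pB}$ and $\lambda_1=3\sqrt{W_0/B}\to0$. We work on the event $\{W\le2W_0\}$. In this step and the next, each $o(1)$ is bounded by a deterministic null sequence.

Since $\big||t|^a-m_i^a\big|\le2+|t-\beta_i|$, both $\|g(y)\|^2$ and $\|g(t_k)\|^2$ equal $B(1+o(1))$. By (17),

$$\|r_{\lambda_1}(t_k)\|^2=9W_0(1+o(1))>2S.$$

So (15) forces $\hat\lambda<\lambda_1$.

Write $\frac12\partial_\lambda\mathrm{CV}=\Phi-\Psi$, where

$$\Phi=\frac1K\sum_{i,k}r_\lambda(t_{ik})\,q(t_{ik}),\qquad \Psi=\sum_{i,k}\epsilon_{ik}\,q(t_{ik}).$$

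At $\lambda=0$, $\Phi-\Psi=-H$, where $H=\sum_ih_i>0$ almost surely. On $[0,\lambda_1]$, (17) gives $\partial_\lambda\Phi=B(1+o(1))$ and $|\partial_\lambda\Psi|\lesssim\sqrt{SB}=o(B)$. Hence $\hat\lambda$ is the unique zero of $\Phi-\Psi$ in this interval, and

$$\hat\lambda=(1+o(1))\frac HB,\qquad B\|\hat r\|^2=(1+o(1))H^2 .$$

With $\partial_i=\partial/\partial y_i$, we have

$$|\partial_i\Phi|\lesssim\lambda\sum_k|t_{ik}|^{2a-1},\qquad \partial_i\Psi=\sum_k\epsilon_{ik}\,q'(t_{ik}).$$

Both are bounded, uniformly in $\lambda\le\lambda_1$, by a locally integrable function of $y_i$. So $\hat\lambda$ and $\hat r_i$ are absolutely continuous in $y_i$, and

$$
\operatorname{div}\hat r=\sum_ir'_{\hat\lambda}(y_i)+\frac{1+o(1)}B\sum_iq(y_i)\,(\partial_i\Psi-\partial_i\Phi). \tag{18}
$$

**Step 3: moments.** Let $h_i'=\sum_k\epsilon_{ik}g'(t_{ik})$. We claim that

$$\|h_i\|_{L^2}+\|g'(y_i)\|_{L^2}+\big\||y_i|^{-3\delta/2}\big\|_{L^2}\lesssim m_i^{-\delta},$$

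$$\|h_i'\|_{L^2}\lesssim m_i^{-1-\delta},\qquad \Big\|\sup_{\lambda\le\lambda_1}|\partial_i\Psi-h_i'|\Big\|_{L^2}\lesssim\lambda_1^{1/2}m_i^{-1-\delta}.$$

When $|\beta_i|\ge2$ and $|z_i|+\sqrt{S_i}\le|\beta_i|/2$, these bounds follow from (17), $\sum_k\epsilon_{ik}=0$ and the mean value theorem. The complementary event has probability exponentially small in $m_i^2$. There Hölder's inequality applies, because $3\delta<1$.

We also have $\||y_i|^a\|_{L^2}\lesssim m_i^a$ and $\||y_i|^a|t_{ik}|^{2a-1}\|_{L^2}\lesssim m_i^{2a-\delta}$. Moreover, $\sum_im_i^{a-1-\delta}=\sum_im_i^{-2\delta}\le A^2$. Applying Cauchy–Schwarz in (18) yields

$$B\operatorname{div}\hat r=H\sum_ig'(y_i)+\sum_ig(y_i)h_i'+\mathrm{Rem},$$

where $\mathbb E[|\mathrm{Rem}|;W\le2W_0]=O(AB_1/B)+o(A^2)$.

**Step 4: removing the restriction.** Apply Stein's lemma to $\hat r$ multiplied by the cutoff $\min\{1,(2-W/W_0)_+\}$. Every term caused by inserting, differentiating or removing the cutoff is supported on $\{W\ge W_0\}$ and has $L^{5/4}$ norm polynomial in $B$.

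Since $W_0/p\to\infty$, this event has probability exponentially small in $W_0\ge\sqrt B$. Since $A\ge B^{-1/4}$, all these terms are negligible. Therefore

$$B\Delta=\mathbb EH^2-2\,\mathbb E\Big[H\sum_ig'(y_i)+\sum_ig(y_i)h_i'\Big]+O(AB_1/B)+o(A^2).$$

The coordinates are independent, and $\mathbb E[g'(y_i)h_i+g(y_i)h_i']=\mathbb E[z_ig(y_i)h_i]$. This gives (8). ∎

### Proof of Theorem 3

Assume that all $y_i\ne0$. Write $r_i=r_\lambda(y_i)$, $s_i=r_\lambda'(y_i)$, $\alpha_i=r_i^2(1-s_i)$ and $\varphi_i=\varphi(s_i)$. By (6),

$$\tfrac12\lambda\,\partial_\lambda\mathrm{CV}=F:=\sum_i(\alpha_i-\varphi_i).$$

**Uniqueness.** The ratio $\alpha_i/\varphi_i=r_i^2/(s_i(1+cs_i))$ increases with $|y_i|$, while $s_i$ does not increase. At a zero of $F$, the differences $\alpha_i-\varphi_i$ therefore sum to zero and change sign at most once, from negative to positive, as $|y_i|$ increases. Hence

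$$
\sum_i\alpha_if(s_i)\ge\sum_i\varphi_if(s_i)\quad\text{for every nonincreasing }f. \tag{19}
$$

Again by (6), $\dot F=\sum_i\alpha_i\psi(s_i)-\sum_i\varphi_i\varphi'(s_i)$, where

$$\psi(s)=2-3s-cs^2,\qquad \varphi'(s)=1-2(1-c)s-3cs^2.$$

Both functions decrease on $[0,1]$, and their difference factors as

$$\chi(s):=\psi(s)-\varphi'(s)=(1-s)(1-2cs).$$

Put $\chi_i=\chi(s_i)$, which is positive because $c<1/2$. Applying (19) to $\varphi'$ and to $\psi$ gives, at every zero of $F$,

$$
\dot F\ge\max\Big\{\sum_i\alpha_i\chi_i,\ \sum_i\varphi_i\chi_i\Big\}>0. \tag{20}
$$

Also $F<0$ for small $\lambda$. So the minimizer is unique: it is the only zero of $F$, or $\infty$ if there is none. By uniqueness and compactness of $[0,\infty]$, $\hat\lambda$ is continuous in $y$ off the coordinate hyperplanes.

**Stein's formula.** Where $\hat\lambda<\infty$, implicit differentiation and (6) give $\partial_i\hat r_i=s_i-N_i/\dot F$, with

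$$N_i=\dot r_i\,\partial_iF=\alpha_is_i(1-s_i)(2+cs_i)+cs_i^2(1-s_i)^2\varphi'(s_i).$$

Since $|N_i|\lesssim(1-s_i)(\alpha_i+\varphi_i)$, (20) bounds $|N_i|/\dot F$ by a constant multiple of $1/(1-2c)$.

The map $y_i\mapsto b_{pen,i}$ is continuous, including at zero because $|b_{pen,i}|\le|y_i|$. Its derivative is bounded wherever the map is nonzero, so it is Lipschitz. Stein's lemma gives $\Delta=\mathbb EU$, where

$$U=\mathrm{CV}(\hat\lambda)+\frac{2\sum_iN_i}{\dot F}\,1\{\hat\lambda<\infty\}.$$

If $\hat\lambda=\infty$, then $U<0$.

**The sign of $U$ when $\hat\lambda<\infty$.** Let $\Gamma=\sum_is_i(1-cs_i)$. Taking $f(s)=-1/(1-s)$ in (19) gives $\sum_ir_i^2\le\sum_is_i(1+cs_i)$. Thus $\mathrm{CV}(\hat\lambda)\le-\Gamma$.

The first term of $N_i$ is the product of $\alpha_i\chi_i$ and $s_i(2+cs_i)/(1-2cs_i)$. The former increases with $|y_i|$ and the latter does not. By Chebyshev's sum inequality and (20), these terms sum to at most

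$$\frac{\dot F}p\sum_i\frac{s_i(2+cs_i)}{1-2cs_i}\le\frac{(2+c)\,\Gamma\dot F}{p(1-c)(1-2c)}.$$

Since $c\le1/2$, we have $\varphi'(s)\le(1-2cs)(1-c^2s^2)$. So the second term of $N_i$ is at most $c\,s_i(1-cs_i)\varphi_i\chi_i$. By (20), these terms sum to at most $c\,\Gamma\dot F$. Altogether,

$$U\le-\Gamma\left[1-2c-\frac{2(2+c)}{p(1-c)(1-2c)}\right],$$

which is nonpositive under (9). ∎

### Proof of Theorem 4

**Part 1.** Necessity was shown in the proof of Theorem 2. For sufficiency, minimizing (4) gives

$$b_{pen}=\Big(1-\frac S{\|y\|^2+S/K}\Big)_+y .$$

Here $S=\kappa vU$, where $U\sim\chi^2_d$ is independent of $y$ and $d=p(K-1)$. With $F=\|y\|^2/U$, this is $(1-f(F)/F)\,y$ for

$$f(F)=\min\Big\{F,\ \frac{\kappa vF}{F+\kappa v/K}\Big\}.$$

Baranchik's (1970) theorem states that an estimator of this form has risk at most that of $y$ if $f$ is nondecreasing and $0\le f\le2(p-2)/(d+2)$. Our $f$ is nondecreasing and at most $\kappa v$. The inequality $\kappa v\le2(p-2)/(d+2)$ is the stated condition.

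**Part 2.** Suppose that $D^*<0$ but $\Delta(\beta)\ge0$ along a sequence with $p\to\infty$. By Proposition 1, $B/p\to\infty$, so (8) applies. Stein's lemma and Lemma 2 give

$$\mathbb Eh_j=\kappa\,\mathbb Eg'(\beta_j+\sqrt\kappa Z)\le\kappa^{5/2}\,\mathbb Eg'(y_j).$$

Both expectations are of order $m_j^{-\delta}$, and $\kappa^{5/2}<2$ by (14). Since $D(\beta_i)\le D^*m_i^{-2\delta}$, the two sums in (8) total at most $-\eta A^2$ for some $\eta>0$.

Chebyshev's sum inequality gives $B_1\le AB/p$, so the remainders are $o(A^2)$. Hence $\Delta<0$ eventually, a contradiction.

If $D^*>0$, choose $\theta$ with $D(\theta)>0$. The case $p=1$ is excluded by Theorem 2. For $p\ge2$, take $\beta=(\theta,M,\dots,M)$ and let $M\to\infty$. Then (8) gives $B\Delta\to D(\theta)>0$.

**Part 3.** We work with one coordinate of mean $\theta$, drop its index, and put $m=1+|\theta|$. All constants are absolute, since $\delta\le1/3$ and $v\le1/4$. For $1\le\tau\le\kappa$, let

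$$N_\tau(\theta)=\mathbb E\,g'(\theta+\sqrt\tau Z)^2\asymp m^{-2\delta}.$$

With $x=|\theta+\sqrt\tau Z|/m$,

$$N_\tau''=\tau^{-1}a^2m^{-2\delta}\,\mathbb E\big[(Z^2-1)(x^{-2\delta}-1)\big]=O(\delta m^{-2\delta}).$$

Indeed, $|x^{-2\delta}-1|\le2\delta|\log x|(1+x^{-2/3})$. Under the weight $1+Z^2$, the variable $x$ has bounded mean and bounded density on $(0,1/2)$, uniformly in $\theta$. The heat equation now gives $N_\kappa=N_1(1+O(\delta v))$.

*The term $\mathbb Eh^2$.* Let $\nu(x)=\sum_k\epsilon_k1\{\epsilon_k>x\}$. This function is nonnegative, and for absolutely continuous $f$,

$$\int f'(y+x)\,\nu(x)\,dx=\sum_k\epsilon_kf(y+\epsilon_k).$$

In particular $\int\nu=\sum_k\epsilon_k^2$. Take $f$ with $f'=(g')^2$. By Cauchy–Schwarz,

$$h^2\le\Big(\sum_k\epsilon_k^2\Big)\sum_k\epsilon_kf(y+\epsilon_k).$$

We may write $\epsilon_1=\sqrt v\,\xi$ and $\sum_k\epsilon_k^2=\kappa v(\xi^2+\chi^2_{K-2})$, with $\xi$ standard normal and independent of the chi-square variable. Symmetry among the folds and Gaussian integration by parts give

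$$
\begin{aligned}
\mathbb Eh^2&\le K\kappa v^{3/2}\,\mathbb E\big[(\xi^3+(K-2)\xi)\,f(y+\sqrt v\,\xi)\big]\\
&=\kappa\rho N_\kappa+\kappa^2v^2N_\kappa''=\kappa N_1\big(\rho+O(\delta v)\big).
\end{aligned} \tag{21}
$$

*The term $\mathbb E[zg(y)h]$.* This equals $\kappa\,\mathbb E[zg(y)G(y)]$, where $G(t)=\mathbb Eg'(t+\sqrt v\,\xi)$.

The function $|1+x|^{-\delta}-1+\delta x$ is $O(\delta x^2)$ for $|1+x|\ge1/2$, and $O(\delta|1+x|^{-1/2})$ otherwise. The density of $x=\sqrt v\,\xi/t$ on $|x|\ge1/2$ is $O(v/t^2)$. Consequently,

$$|G(t)-g'(t)|\lesssim\delta v\,|t|^{-2-\delta}\qquad(t\ne0).$$

Let $j(t)=(t-\theta)\phi(t-\theta)$. Since $g\,(G-g')$ is odd,

$$\big|\mathbb E[zg(y)(G-g')(y)]\big|\lesssim\delta v\int_0^\infty t^{-1-2\delta}\,|j(t)-j(-t)|\,dt\lesssim\delta v\,m^{-2\delta}.$$

For the last step, use $|j(t)-j(-t)|\lesssim t\,e^{-\theta^2/16}$ on $t\le m/2$, and $\int|j|\le1$ on the rest.

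By Stein's lemma, $\mathbb E[zg(y)g'(y)]=\mathbb E(gg')'(y)=(1-c)N_1$. Combining this with (21),

$$D(\theta)\le\kappa N_1(\theta)\,\big[\rho-2+2c+O(\delta v)\big].$$

Since $\delta\le c$, $v\le2/K$ and $N_1\asymp m^{-2\delta}$, condition (10) with a sufficiently large absolute $C_0$ gives $D^*<0$. ∎
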